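\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pp}[thm]{Proposition}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{Equilibrium lattices of regular quasisupermodular games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We determine which finite lattices occur as the set of pure Nash equilibria of a regular quasisupermodular game on a box, when the best response is a smooth map with interior values and irreducible Jacobian. They are obtained from an arbitrary finite lattice by inserting unstable equilibria, in numbers restricted only by its M\"obius function. For regular finite games, we prove that the same function gives the only restriction on the numbers and indices of the mixed equilibria enclosed by each pair of pure equilibria, even among two-player supermodular games.
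\end{abstract}
\keywords{Quasisupermodular games, Nash equilibrium, M\"obius function, fixed point index}

\section{Introduction}
Supermodular games \cite{Top79,Viv90,MR90} and their ordinal version, the quasisupermodular games of Milgrom and Shannon \cite{MS94}, are the standard models of strategic complementarities. Their basic structure theorem says that the pure Nash equilibria form a nonempty complete lattice. Zhou \cite{Zho94} proves it for supermodular games, and Calciano \cite{Cal07} for quasisupermodular games. Yu \cite{Yu24} obtains it under purely order-theoretic hypotheses, and also under transfer continuity.

These theorems do not say \emph{which} lattices occur, and in smooth games there are further restrictions. Amann \cite{Ama76} finds a third fixed point of an increasing map between two ordered stable ones. Dancer and Hess \cite{DH91} describe what happens between two adjacent fixed points. The structure theorems also leave out mixed equilibria. These are studied in \cite{Ech03,EE04,CKK}, and they are awkward for the ordinal theory, because quasisupermodularity is lost under sums \cite[Example 4.2]{Yu24}. For generic finite games, with or without complementarities, G\"ul, Pearce and Stacchetti \cite{GPS93} show that $k$ pure equilibria come with at least $k-1$ mixed ones.

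We find \emph{all} the restrictions in two settings. In both there are finitely many players, payoffs are real, and the game is regular, that is, every equilibrium is nondegenerate. We write $\mu$ for the M\"obius function of a finite lattice $L$.

In the first setting, the strategy sets are boxes and the best response is a $C^1$ map with interior values and irreducible Jacobian (Definition \ref{df:smooth}). Theorem \ref{thm:smooth} gives a converse to Zhou's theorem for this class. A lattice is the equilibrium lattice of such a regular game if and only if it can be built as follows. Take any finite lattice $L$, and for each pair $a<b$ in $L$ insert $m(a,b)$ new elements whose only lower cover is $a$ and whose only upper cover is $b$, where
\[
m(a,b)\ge|\mu(a,b)|\quad\text{and}\quad m(a,b)\equiv\mu(a,b)\pmod 2.
\]
The elements of $L$ are the stable equilibria. Thus the stable equilibria can form any finite lattice, while the only distributive lattices formed by all the equilibria are the chains with an odd number of elements (Corollary \ref{cor:graded}).

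In the second setting, the strategy sets are finite lattices, and $L$ is the lattice of pure equilibria. Every other equilibrium is enclosed by a tightest pair $a<b$ in $L$. The indices of the equilibria with a given pair add up to $\mu(a,b)$, and Theorem \ref{thm:finite} shows that all counts obeying these identities occur. They already occur in supermodular games with two players, and in supermodular games with two strategies per player. In both settings, the least number of equilibria compatible with $L$ is therefore exactly $\sum_{a\le b}|\mu(a,b)|$ (Corollary \ref{cor:count}). The size of the realizing game depends on the data, and we do not bound it.

The necessity of these conditions is a short consequence of standard index theory and M\"obius inversion. The substance of the paper is their sufficiency. An interval of $L$ can have complicated topology, so many equilibria of opposite indices may have to be cancelled, and this must be done without losing monotonicity. Our main tool is an explicit increasing map with exactly one rest point for each pair $a\le b$ (Lemma \ref{lm:base}). We then split or remove each rest point by Hopf's extension theorem. This use of Hopf's theorem follows O'Neill \cite{ONe53} and Govindan, Laraki and Pahl \cite{GLP}, whose perturbations need not preserve complementarities. To preserve them we use an idea of Smale \cite{Sma76}: monotonicity hardly restricts a system in the directions transverse to the diagonal.

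Section \ref{sec:pattern} sets up the combinatorics and recalls two facts from degree theory. Section \ref{sec:cp} constructs increasing maps with prescribed rest points, and Section \ref{sec:affine} replaces them by affine maps. Sections \ref{sec:smooth} and \ref{sec:finite} apply these results to smooth games and to finite games.

\section{Patterns and degrees}\label{sec:pattern}
In Section \ref{sec:pattern}, we define the invariant that we classify. Let $L$ be a finite lattice. Its \emph{M\"obius function} \cite{Rot64} is defined on pairs $a\le b$ by $\mu(a,a)=1$ and $\sum_{a\le c\le b}\mu(a,c)=0$ for $a<b$. We say that $b$ \emph{covers} $a$ if $a<b$ and nothing lies strictly between them. In that case $\mu(a,b)=-1$. The definition gives
\begin{equation}\label{eq:mu}
\sum_{a\le c\le c'\le b}\mu(c,c')=1\qquad(a\le b),
\end{equation}
since the sum over $c'$ vanishes unless $c=b$. By induction on the size of $[a,b]$, no other function satisfies \eqref{eq:mu}.

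\begin{df}
A \emph{pattern} is a triple $(L,p,q)$, where $L$ is a finite lattice and $p,q$ assign nonnegative integers to the pairs $a<b$ in $L$. It is \emph{balanced} if $p(a,b)-q(a,b)=\mu(a,b)$ for all $a<b$. Patterns are considered up to isomorphism.
\end{df}

\begin{df}\label{df:env}
Let $Z$ be a finite poset with a function $\ind:Z\to\{\pm1\}$. Let $L\subset Z$ be a lattice in the induced order. The \emph{envelope} of $z\in Z$ is the pair $(z^-,z^+)$, where $z^-$ is the largest element of $L$ with $z^-\le z$ and $z^+$ is the least element of $L$ with $z\le z^+$. If all envelopes exist, the \emph{pattern of $(Z,L,\ind)$} is $(L,p,q)$, where $p(a,b)$ (resp.\ $q(a,b)$) counts the elements of index $1$ (resp.\ $-1$) with envelope $(a,b)$.
\end{df}

We borrow the word ``envelope'' from Neary \cite{Nea26}, who attaches a similar pair of equilibria to each pure profile of a binary-action game.

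\begin{lm}\label{lm:balanced}
In Definition \ref{df:env}, assume that all envelopes exist, that $\ind=1$ on $L$, and that $\sum_{a\le z\le b}\ind(z)=1$ for all $a<b$ in $L$. Then the pattern is balanced.
\end{lm}
\begin{proof}
One has $a\le z\le b$ if and only if $a\le z^-\le z^+\le b$. The only element with envelope $(c,c)$ is $c$. So the total index of the elements with envelope $(c,c')$ satisfies \eqref{eq:mu}, and hence equals $\mu(c,c')$.
\end{proof}

\begin{lm}\label{lm:chain}
Let $L$ be a lattice with $k$ elements. If $L$ is a chain, then $\sum_{a\le b}|\mu(a,b)|=2k-1$. Otherwise, this sum is at least $2k+1$, and $\mu(a,b)>0$ for some pair $a<b$ that is not a cover.
\end{lm}
\begin{proof}
In a chain, $\mu(a,b)=0$ unless $b$ equals or covers $a$. If $L$ is not a chain, then its graph of covers is connected and has a cycle, so it has $\nu\ge k$ edges. By \eqref{eq:mu}, the values of $\mu$ on the remaining pairs $a<b$ add up to $\nu-k+1\ge1$. So the sum of the absolute values is at least $k+\nu+1$.
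\end{proof}

A \emph{box} is a product of finitely many nondegenerate compact intervals. Vectors are ordered coordinatewise, and $x\ll y$ means strict inequality in every coordinate. We write $\one$ for a vector of ones.

\begin{ft}[Index formula, see \cite{GD03}]\label{ft:degree}
Let $F$ be a continuous map from a box into its interior. Assume that $F$ is $C^1$ near each fixed point $x$, with $\det(\Id-DF(x))\ne0$. Then there are finitely many fixed points, and the signs of these determinants add up to $1$.
\end{ft}

\begin{ft}[Hopf, see {\cite[Ch.~5, \S1]{Hir76}}]\label{ft:hopf}
Let $X$ be a compact connected oriented smooth manifold of dimension $k\ge2$ with boundary. A continuous map $\partial X\to\R^k\setminus\{0\}$ of total degree zero extends to a continuous map $X\to\R^k\setminus\{0\}$.
\end{ft}

Lemma \ref{lm:split} is the standard consequence of Fact \ref{ft:hopf} that we need.

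\begin{lm}\label{lm:split}
Let $Y$ be a Euclidean space of dimension at least $2$. Let $T:Y\to Y$ be a Lipschitz map vanishing only at $0$, and let $\deg T$ be its degree there. Let $\iota_1,\dots,\iota_k\in\{\pm1\}$ have sum $\deg T$, where $k\ge0$. Then there is a Lipschitz map $\tilde T:Y\to Y$, equal to $T$ outside a compact set, with exactly $k$ zeros, which is affine near the $i$th zero with determinant of sign $\iota_i$.
\end{lm}
\begin{proof}
Take $k$ disjoint closed balls inside the open unit ball. On the $i$th one, let $T_1$ be an affine map vanishing at the center, with determinant of sign $\iota_i$. Outside the open unit ball, set $T_1=T$. The closure $X$ of the remaining region is connected, and $T_1$ has total degree $\deg T-\sum_i\iota_i=0$ on $\partial X$. By Fact \ref{ft:hopf}, $T_1$ extends continuously over $X$ without zeros.

Choose a smooth function $\psi:Y\to[0,1]$ that equals $1$ near $X$ and whose support is compact and avoids the centers. Let $T_2$ be a smooth map with $|T_2-T_1|<|T_1|$ on this support. Then $\tilde T=(1-\psi)T_1+\psi T_2$ has the required properties.
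\end{proof}

\section{Complementarity problems}\label{sec:cp}
In Section \ref{sec:cp}, we realize each balanced pattern by a nonlinear map. One may think of $\ell_j(x)$ below as the gain from choosing $1$ rather than $0$ in coordinate $j$.

\begin{df}\label{df:solution}
Let $\ell:\R^n\to\R^n$ be continuous. A \emph{solution} of $\ell$ is a point $x\in[0,1]^n$ such that, for every $j$,
\[
\ell_j(x)>0\Rightarrow x_j=1,\qquad \ell_j(x)<0\Rightarrow x_j=0.
\]
Set $I(x)=\{j:0<x_j<1\}$. The solution is \emph{pure} if $I(x)$ is empty. It is \emph{nondegenerate} if
\begin{enumerate}
\item $\ell_j(x)\ne0$ for every $j\notin I(x)$;
\item $\ell_j$ is affine near $x$ for every $j\in I(x)$;
\item the matrix $W_x=(\partial_k\ell_j(x))_{j,k\in I(x)}$ is invertible.
\end{enumerate}
Its \emph{index} is then $\sgn\det(-W_x)$, which is $1$ for a pure solution.
\end{df}

The solutions form a compact set, in which nondegenerate ones are isolated. We say that $\ell$ \emph{realizes} a pattern if all solutions are nondegenerate and this is the pattern of $(Z,L,\ind)$, where $Z\subset\R^n$ is the poset of solutions and $L$ consists of the pure ones. We call $\ell$ \emph{strongly increasing} if $\ell(x)\ll\ell(x')$ whenever $x\le x'$ and $x\ne x'$.

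\begin{pp}\label{pp:nonlinear}
Every balanced pattern is realized by a strongly increasing continuous map.
\end{pp}

If $L$ has one element, then $\ell(x)=x+1$ on $\R$ will do. For the rest of the section, fix a finite lattice $L$ with least element $0$ and $|L|\ge2$.

Let $J=(L\setminus\{0\})\times\{1,2,3\}$, and write $[j]\in L$ for the first component of $j\in J$. For $K\subset J$, set $[K]=\bigvee_{k\in K}[k]$. For $c\in L$, set $J_c=\{j:[j]\le c\}$, so that $[J_c]=c$. Put $\delta=1/(8|J|)$ and $\eps=\delta/6$. For $a<b$, put
\[
\xi_{ab}=\frac{1/2-\delta|J_a|}{1+\delta|J_b\setminus J_a|}\in(0,1).
\]
For $a\le b$, let $z_{ab}\in[0,1]^J$ be equal to $1$ on $J_a$, to $\xi_{ab}$ on $J_b\setminus J_a$, and to $0$ elsewhere.

Let $\eta\in(0,1]$ be a parameter, to be fixed later. Choose a continuous piecewise linear function $\kappa:\R\to\R$, with all slopes in $(0,2]$, that fixes $0$, $1$ and every $\xi_{ab}$, and that has slope $\eta$ near every $\xi_{ab}$. For $x\in\R^J$, define
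\begin{gather*}
s_j(x)=\kappa(x_j)-\tfrac12+\delta\sum_{k\in J}x_k,\qquad
\alpha_j(x)=\max_{K\subset J,\ [j]\le[K]}\ \min_{k\in K}s_k(x),\\
\ell_j(x)=\alpha_j(x)-\eps s_j(x).
\end{gather*}
Taking $K=\{j\}$ shows that $\alpha_j\ge s_j$. On the cube $[0,1]^J$, one has $s_j\ge1/2$ if $x_j=1$, and $s_j\le-3/8$ if $x_j=0$.

\begin{lm}\label{lm:base}
For $x\le x'$ and $j\in J$, one has $\ell_j(x')-\ell_j(x)\ge\frac\delta2\|x'-x\|_1$. The solutions of $\ell$ are exactly the points $z_{ab}$ with $a\le b$. The vector $\ell(z_{ab})$ is positive on $J_a$ and negative outside $J_b$.
\end{lm}
\begin{proof}
From $x$ to $x'$, every $s_k$ grows by at least $\delta\|x'-x\|_1$ and at most $3\|x'-x\|_1$. So $\alpha_j$ grows by at least $\delta\|x'-x\|_1$, and the first claim follows.

Let $x$ be a solution. Set $a=[\{k:s_k(x)>0\}]$ and $b=[\{k:s_k(x)\ge0\}]$. Then $\alpha_j>0$ exactly for $j\in J_a$, and $\alpha_j\ge0$ exactly for $j\in J_b$. We treat the three kinds of coordinates in turn.
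\begin{itemize}
\item If $j\in J_a$, then $\ell_j\ge(1-\eps)\alpha_j>0$. So $x_j=1$ and $s_j>0$.
\item If $j\in J_b\setminus J_a$, then $s_j\le\alpha_j=0$, so $x_j<1$. Hence $-\eps s_j=\ell_j\le0$, which forces $s_j=0$.
\item If $J_b\ne J$, take $j\notin J_b$ with $x_j$, equivalently $s_j$, as large as possible. The negative number $\alpha_j$ equals some $s_k$, and $k\notin J_b$ by the first two cases. So $\alpha_j=s_j$ and $\ell_j=(1-\eps)s_j<0$. Thus $x_j=0$, and $x$ vanishes outside $J_b$.
\end{itemize}
If $a<b$, then by the second case the coordinates in $J_b\setminus J_a$ have a common value $\xi$ with $\kappa(\xi)+\delta|J_b\setminus J_a|\,\xi=1/2-\delta|J_a|$. The only root is $\xi_{ab}$. Hence $x=z_{ab}$.

Conversely, $s(z_{ab})$ is positive on $J_a$, zero on $J_b\setminus J_a$, and a negative constant outside $J_b$. So $\alpha_j>0$ on $J_a$ and $\alpha_j=s_j$ elsewhere. Then $\ell(z_{ab})$ has the same signs as $s(z_{ab})$, and $z_{ab}$ is a solution.
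\end{proof}

We next describe $\ell$ near $z_{ab}$, for $a<b$. Set $I=J_b\setminus J_a$, so that $|I|\ge3$. Define $G:\R^I\to\R^I$ by
\[
G_j(u)=\Big(\max_{K\subset I,\ [j]\le a\vee[K]}\ \min_{k\in K}u_k\Big)-\eps u_j.
\]
This map is Lipschitz and positively homogeneous, it does not depend on $\kappa$, and
\begin{equation}\label{eq:shift}
G(u+t\one)=G(u)+(1-\eps)t\one\qquad(t\in\R).
\end{equation}
Let $\pi$ be the orthogonal projection of $\R^I$ onto $Y=\one^\perp$, and set $T=\pi\circ G|_Y$.

\begin{lm}\label{lm:local}
Near $z_{ab}$, one has $\ell_I(x)=G(s_I(x))$. The maps $G$ and $T$ vanish only at $0$.
\end{lm}
\begin{proof}
Near $z_{ab}$, one has $s_k>1/4$ on $J_a$, $|s_k|<1/4$ on $I$, and $s_k<-1/4$ outside $J_b$. Let $j\in I$. In the definition of $\alpha_j$, a set $K\not\subset J_b$ does worse than $\{j\}$. A set $K\subset J_b$ with $[j]\le[K]$ meets $I$, and its minimum is attained on $K\cap I$. So we may enlarge $K$ to contain $J_a$. This proves the first claim.

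Suppose $G(u)=0$. Then for each $j$, the number $\eps u_j$ is a coordinate of $u$ and is at least $u_j$. So $u\le0$, and $u$ cannot have a largest negative coordinate. Hence $u=0$. If $T(y)=0$, then by \eqref{eq:shift} one has $G(y+t\one)=0$ for some $t$, so $y=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pp:nonlinear}]
For $a<b$, set $d(a,b)=(-1)^{|I|}\deg T$. These integers depend only on $L$. We first realize every pattern $(L,p,q)$ with $p-q=d$, and then show that $d=\mu$.

\emph{Step 1: local models.} Fix $a<b$. Apply Lemma \ref{lm:split} to $T$, with $p(a,b)$ signs equal to $(-1)^{|I|}$ and $q(a,b)$ signs equal to $-(-1)^{|I|}$, to get $\tilde T$. On $Y$, write $G=T+\beta\one$ with $\beta$ real-valued. Let $\tilde\beta$ be a Lipschitz function that equals $\beta$ outside a compact set and vanishes near the zeros of $\tilde T$. Then $h=\tilde T-T+(\tilde\beta-\beta)\one$ is Lipschitz with compact support. For $\rho>0$, set $G^\rho(u)=G(u)+\rho h(\pi u/\rho)$. By homogeneity and \eqref{eq:shift},
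\[
G^\rho(y+t\one)=\rho\tilde T(y/\rho)+\big(\rho\tilde\beta(y/\rho)+(1-\eps)t\big)\one\qquad(y\in Y,\ t\in\R).
\]
So the zeros of $G^\rho$ are the points $\rho y$ with $\tilde T(y)=0$. Near such a point, $G^\rho$ is affine with determinant $(1-\eps)\det D\tilde T(y)$.

\emph{Step 2: gluing.} Let $C\ge1$ bound the Euclidean Lipschitz constants of the maps $h$ for all pairs $a<b$. These maps do not involve $\kappa$. So we may now put $\eta=\delta/(4C|L|^2)$ and fix $\kappa$.

For each pair $a<b$, choose a box $U$ centered at $z_{ab}$. We take the boxes pairwise disjoint, each containing no other solution of $\ell$, and so small that on $U$:
\begin{itemize}
\item $\ell_I=G\circ s_I$, and $\ell_j$ does not vanish for $j\notin I$;
\item for $j\in I$, one has $0<x_j<1$ and $\kappa(x_j)=\xi_{ab}+\eta(x_j-\xi_{ab})$.
\end{itemize}
Let $\chi:\R^J\to[0,1]$ be a Lipschitz function that equals $1$ near $z_{ab}$ and is supported in the interior of $U$. Define $\tilde\ell$ by adding to $\ell_I$, for each pair $a<b$, the term
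\[
\chi(x)\,\rho\,h\big(\pi s_I(x)/\rho\big).
\]
Since $\pi\one=0$, one has $\pi s_I(x)=\eta\,\pi x_I$ on $U$. So this term has size $O(\rho)$ and Lipschitz constant at most $C\eta+O(\rho)$. For small $\rho$, the Lipschitz constant of $\tilde\ell-\ell$ is less than $\delta/2$. By Lemma \ref{lm:base}, $\tilde\ell$ is strongly increasing.

Outside the boxes, the solutions of $\tilde\ell$ are the pure nondegenerate solutions $z_{cc}$ with $c\in L$. They form a copy of $L$. Let $A$ be the set of points of $U$ that agree with $z_{ab}$ outside $I$. The solutions of $\tilde\ell$ in $U$ are the zeros of $\tilde\ell_I$ in $A$. On $A$ one has
\[
s_I(x)=(\eta\,\Id+\delta\one\one^{\top})(x-z_{ab})_I,
\]
and this matrix has positive determinant. By Lemma \ref{lm:local}, $\ell_I$ vanishes on the compact set $A$ only at $z_{ab}$. So for small $\rho$, all zeros of $\tilde\ell_I$ in $A$ lie in the interior of $\{\chi=1\}$, where $\tilde\ell_I=G^\rho\circ s_I$. The zeros of $G^\rho$ tend to $0$ with $\rho$, so they correspond bijectively to the solutions in $U$. As $s_I$ is affine on $U$, these solutions are nondegenerate, with indices $(-1)^{|I|}\sgn\det D\tilde T(y)$. Each of them equals $1$ exactly on $J_a$ and is positive exactly on $J_b$, so its envelope is $(a,b)$. Hence $\tilde\ell$ realizes $(L,p,q)$.

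\emph{Step 3: $d=\mu$.} Take any $p,q$ with $p-q=d$, and the map $\tilde\ell$ just built. Fix $a<b$. For $u\in[-1,2]^I$, let $x(u)$ be equal to $1$ on $J_a$, to $u$ on $I$, and to $0$ elsewhere. Let $F(u)$ be the point of $[0,1]^I$ nearest to $u+\tilde\ell_I(x(u))$. By monotonicity, on $[z_{aa},z_{bb}]$ the function $\tilde\ell_j$ is positive for $j\in J_a$ and negative for $j\notin J_b$. So the fixed points of $F$ correspond to the solutions $x$ with $z_{aa}\le x\le z_{bb}$. Near such a fixed point, $F_j$ is constant for $j\notin I(x)$ and equals $u_j+\tilde\ell_j$ for $j\in I(x)$. Thus $\det(\Id-DF)=\det(-W_x)$. By Fact \ref{ft:degree} and Lemma \ref{lm:balanced}, the pattern $(L,p,q)$ is balanced. Hence $d=\mu$.
\end{proof}

\section{Reduction to affine maps}\label{sec:affine}
In a finite game, the gain of a player is affine in the mixed strategy of each opponent and does not depend on her own. In Section \ref{sec:affine}, we meet these requirements by simulating $\ell$ with a circuit of threshold gates.

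\begin{pp}\label{pp:affine}
Every balanced pattern is realized by a map $g(x)=Wx-\theta$ in some dimension at least $2$, where the matrix $W$ has nonnegative entries and zero diagonal.
\end{pp}
\begin{proof}
Take $\ell:\R^n\to\R^n$ from Proposition \ref{pp:nonlinear}, and let $Z$ be its finite set of solutions. A \emph{test for $j$} is a pair $\tau=(v,\lambda)$, where $v\in\R^n$ and $\lambda$ is an affine function with nonnegative linear coefficients, such that
\begin{itemize}
\item $x\ge v$ and $\lambda(x)\ge0$ imply $\ell_j(x)\ge0$;
\item $v_k\ne z_k$ for all $z\in Z$ and all $k$.
\end{itemize}
A point $x$ \emph{passes} $\tau$ if $x\gg v$ and $\lambda(x)>0$. This condition is open and $\ell$ is strongly increasing, so passing implies $\ell_j(x)>0$.

\emph{Step 1: choice of tests.} For $z\in Z$ and $j\in I(z)$, let $\lambda$ be the affine function that agrees with $\ell_j$ near $z$. Its linear coefficients are positive. Put $v=z-\rho\one$. The simplex $D=\{x\ge v:\lambda(x)\le0\}$ shrinks to $z$ as $\rho\to0$. Take $\rho>0$ so small that $\ell_j=\lambda$ on $D$, that $D\cap Z=\{z\}$, and that the second condition on tests holds. If $x\ge v$ and $\lambda(x)\ge0$, then the segment from $v$ to $x$ contains a zero $x'\in D$ of $\lambda$, so $\ell_j(x)\ge\ell_j(x')=0$. Thus $\tau_{z,j}=(v,\lambda)$ is a test for $j$.

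Choose an open neighborhood $V_z$ of each $z\in Z$ with two properties. For $j\in I(z)$, every $x\in V_z$ with $\ell_j(x)>0$ passes $\tau_{z,j}$. For $j\notin I(z)$, the function $|\ell_j|$ is bounded away from zero on $V_z$. By compactness, there is $\gamma>0$ such that every $x\in[0,1]^n\setminus\bigcup_zV_z$ has a coordinate $j$ with
\begin{equation}\label{eq:violation}
\big(\ell_j(x)>\gamma\text{ and }x_j<1\big)\quad\text{or}\quad\big(\ell_j(x)<0\text{ and }x_j>0\big).
\end{equation}
Decreasing $\gamma$, we may assume $|\ell_j|\ge\gamma$ on $V_z$ for all $j\notin I(z)$.

A point $x$ with $\ell_j(x)>0$ passes a test for $j$ of the form $(v,1)$, with $v$ slightly below $x$. For each $j$, choose finitely many such tests so that every point of the compact set $\{x\in[0,1]^n:\ell_j(x)\ge\gamma\}$ passes one of them. Let $\mathcal T_j$ consist of these tests and the tests $\tau_{z,j}$. We regard the families $\mathcal T_j$ as disjoint.

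\emph{Step 2: the affine map.} The variables are the $x_j$, together with $y_\tau$ and $w_{\tau1},\dots,w_{\tau n}$ for each chosen test $\tau=(v,\lambda)$. Let $M>0$ exceed every chosen $\lambda$ on the cube. The components of $g$, which we call \emph{gains}, are
\begin{align*}
&x_k-v_k&&\text{for the variable }w_{\tau k},\\
&\lambda(x)-M\textstyle\sum_k(1-w_{\tau k})&&\text{for the variable }y_\tau,\\
&\textstyle\sum_{\tau\in\mathcal T_j}y_\tau-\frac12&&\text{for the variable }x_j.
\end{align*}
All linear coefficients are nonnegative, and no gain involves its own variable.

Let $(x,y,w)$ be a solution of $g$, and let $\tau\in\mathcal T_j$. If $y_\tau>0$, then its gain is nonnegative. So $\lambda(x)\ge0$ and every $w_{\tau k}$ is positive. Then $x\ge v$, and $\ell_j(x)\ge0$. Consequently, $\ell_j(x)<0$ implies $x_j=0$. If $x$ passes $\tau$, then every $w_{\tau k}$ is $1$, so $y_\tau=1$, and so $x_j=1$. Therefore \eqref{eq:violation} fails for every $j$, and $x$ lies in some $V_z$. There, $\ell_j(x)>0$ implies that $x$ passes a test in $\mathcal T_j$. Hence $x\in Z$.

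\emph{Step 3: extending a solution.} Conversely, fix $x=z\in Z$. The gains of the $w_{\tau k}$ are nonzero, so they determine $w$, with entries $0$ or $1$. The gain of $y_\tau$ is then $\lambda(z)$ if $z\gg v$, and negative otherwise. By the choice of the simplices $D$, it vanishes exactly for the tests $\tau_{z,j}$ with $j\in I(z)$. All other $y_\tau$ are determined: they equal $1$ if $z$ passes $\tau$, and $0$ if not.

If $\ell_j(z)>0$, then $z$ passes a test in $\mathcal T_j$, and the gain of $x_j$ is positive. If $\ell_j(z)<0$, then this gain is $-1/2$. If $j\in I(z)$, then $z$ passes no test in $\mathcal T_j$, and this gain vanishes exactly when $y_{\tau_{z,j}}=1/2$. So $z$ extends to a unique solution $\hat z$ of $g$, which is pure exactly when $z$ is. Listing its fractional variables as $(x_j)_{j\in I(z)}$ and $(y_{\tau_{z,j}})_{j\in I(z)}$, we get
\begin{equation}\label{eq:block}
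W_{\hat z}=\begin{pmatrix}0&\Id\\W_z&0\end{pmatrix},\qquad\det(-W_{\hat z})=\det(-W_z).
\end{equation}
So $\hat z$ is nondegenerate and has the index of $z$.

Finally, let $z\le z'$ be distinct solutions of $\ell$. Then $w\le w'$ in their extensions. So the gain of each $y_\tau$ at $\hat z$ is at most its gain at $\hat z'$, and the two gains are not both zero. Hence $y\le y'$. Thus $z\mapsto\hat z$ is an isomorphism of posets, and $g$ realizes the same pattern as $\ell$.
\end{proof}

\section{Nash equilibria of smooth games}\label{sec:smooth}
In Section \ref{sec:smooth}, we classify the lattices of pure equilibria of regular smooth games.

\begin{df}[\cite{MS94}]
Consider a finite set $N$ of at least two players, lattices $S_i$ of strategies, and payoff functions $f_i:S\to\R$ on $S=\prod_{i\in N}S_i$. The game is \emph{quasisupermodular} if for all $i\in N$, all $y,y'\in S_i$ and all $t\le t'$ in $S_{-i}$, one has
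\begin{equation}\label{eq:qsm}
f_i(y,t)\ge f_i(y\wedge y',t)\ \Rightarrow\ f_i(y\vee y',t')\ge f_i(y',t'),
\end{equation}
and the same implication with both inequalities strict. It is \emph{supermodular} if one always has
$f_i(y,t)-f_i(y\wedge y',t)\le f_i(y\vee y',t')-f_i(y',t')$.
\end{df}

The case $t=t'$ of \eqref{eq:qsm} is quasisupermodularity, the case $y'\le y$ is the single crossing property, and together they imply the general case. Supermodular games are quasisupermodular. We write $E\subset S$ for the poset of pure Nash equilibria.

\begin{ft}[{\cite[Theorem 4]{MS94}}]\label{ft:MS}
In a quasisupermodular game, the joint best responses to a pure profile form a sublattice of $S$. If this sublattice always has a least (resp.\ largest) element, then that element is an increasing function of the profile.
\end{ft}

\begin{df}\label{df:smooth}
A quasisupermodular game is \emph{smooth} if every $S_i$ is a box, best responses are unique, and the joint best response $r$ is a $C^1$ map from $S$ to its interior whose Jacobian $Dr$ is everywhere an irreducible matrix. It is \emph{regular} if $\det(\Id-Dr(x))\ne0$ for every $x\in E$. The sign of this determinant is the \emph{index} of $x$. The equilibrium $x$ is \emph{stable} if the spectral radius of $Dr(x)$ is less than $1$.
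\end{df}

For instance, a game on $[0,1]^N$ is smooth if its payoffs are $C^2$, its best responses are interior, and $\partial_i^2f_i<0<\partial_i\partial_kf_i$ for all $k\ne i$.

Lemma \ref{lm:smooth} gives the restrictions. Its first part is a familiar argument from the theory of increasing maps, compare \cite{Ama76,DH91}.

\begin{lm}\label{lm:smooth}
In a regular smooth game, $E$ is a finite lattice and the stable equilibria form a nonempty sublattice $L$ of $E$. Every unstable equilibrium has exactly one lower cover and one upper cover in $E$, and both are stable. The pattern of $(E,L,\ind)$ is balanced.
\end{lm}
\begin{proof}
By Fact \ref{ft:MS}, the map $r$ is increasing, so $Dr$ is nonnegative. By Fact \ref{ft:degree} and Tarski's theorem \cite{Tar55}, $E$ is a finite lattice. Tarski's theorem also gives an equilibrium in $[u,u']$ whenever $u\le u'$, $u\le r(u)$ and $r(u')\le u'$.

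We use the Perron--Frobenius theorem \cite{BP94}: the spectral radius of an irreducible nonnegative matrix is an eigenvalue with a positive eigenvector, and every nonnegative eigenvector is positive. If $x<y$ in $E$, then $y-x$ is fixed by the average of $Dr$ over the segment from $x$ to $y$. So $x\ll y$. For $x\in E$, let $v_x\gg0$ be an eigenvector for the spectral radius of $Dr(x)$. By regularity, this radius is not $1$.

Let $x\in E$ be unstable. For small $t>0$, one has $r(x+tv_x)\ge x+tv_x$ and $r(x-tv_x)\le x-tv_x$. So there are equilibria strictly above and strictly below $x$. Let $y,y'\in E$ cover $x$, and let $u$ be their coordinatewise minimum. Then $r(u)\le u$ and $x\ll u$. So $[x+tv_x,u]$ contains an equilibrium for small $t$, which must equal both $y$ and $y'$. If $y$ were unstable, then $[x+tv_x,y-tv_y]$ would contain an equilibrium, which is impossible. Lower covers are treated symmetrically.

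An element with a single lower cover is not the join of two other elements, and dually for meets. So $L$ is a nonempty sublattice. The two covers of an unstable equilibrium form its envelope.

Stable equilibria have index $1$. Let $a<b$ be stable. For small $t>0$, one has $r(a-tv_a)\gg a-tv_a$ and $r(b+tv_b)\ll b+tv_b$. So $r$ maps the box $[a-tv_a,b+tv_b]$ into its interior. For small $t$, the equilibria in this box are those in $[a,b]$. Fact \ref{ft:degree} and Lemma \ref{lm:balanced} finish the proof.
\end{proof}

Given a finite lattice $L$ and integers $m(a,b)\ge0$ for $a<b$, define a poset $L[m]$ as follows. For each pair $a<b$, add to $L$ exactly $m(a,b)$ new elements $x$, with $x^-=a$ and $x^+=b$. For $x\in L$, put $x^-=x^+=x$. For distinct $x$ and $y$, declare $x<y$ when $x^+\le y^-$ in $L$.

\begin{thm}\label{thm:smooth}
The patterns of regular smooth quasisupermodular games are exactly the balanced patterns. A poset is isomorphic to the set of pure Nash equilibria of such a game if and only if it is isomorphic to some $L[m]$ with
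\begin{equation}\label{eq:m}
m(a,b)\ge|\mu(a,b)|\quad\text{and}\quad m(a,b)\equiv\mu(a,b)\pmod 2\qquad(a<b).
\end{equation}
The game can be chosen supermodular, with $S_i=[0,1]$ and $f_i$ strictly concave in $x_i$ for every $i$.
\end{thm}
\begin{proof}
By Lemma \ref{lm:smooth}, the pattern $(L,p,q)$ of a regular smooth game is balanced, and $E$ is isomorphic to $L[p+q]$. A function $m$ satisfies \eqref{eq:m} exactly when $m=p+q$ for some balanced pattern $(L,p,q)$. So it remains to realize a given balanced pattern.

Take $g(x)=Wx-\theta$ on $\R^n$ from Proposition \ref{pp:affine}. For $t>0$, consider $n$ players with strategy sets $[0,1]$ and payoffs
\[
f_i(x)=x_i\Big(g_i(x)+t\sum_{k\ne i}x_k\Big)-t\big(x_i\log x_i+(1-x_i)\log(1-x_i)\big).
\]
This game is supermodular, and $f_i$ is strictly concave in $x_i$. Its best response is of logit type (compare \cite{MP95}):
\[
r_i(x)=\Lambda\Big(\frac{g_i(x)}t+\sum_{k\ne i}x_k\Big),\qquad\Lambda(u)=\frac1{1+e^{-u}}.
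\]
For $k\ne i$, one has $\partial_kr_i=r_i(1-r_i)(W_{ik}/t+1)>0$. So the game is smooth.

As $t\to0$, the equilibria can accumulate only at solutions of $g$. Fix a solution $z$ and set $I=I(z)$. For $i\notin I$, one has $g_i(z)\ne0$. So near $z$, the function $r_i-z_i$ and its derivatives decay exponentially in $1/t$. Setting $r_i=z_i$ for $t\le0$ makes $r_i$ a $C^1$ function of $(x,t)$ near $(z,0)$. There, the equilibrium conditions read
\[
x_i-r_i(x)=0\quad(i\notin I),\qquad
g_i(x)+t\sum_{k\ne i}x_k-t\Lambda^{-1}(x_i)=0\quad(i\in I).
\]
At $(z,0)$, their Jacobian in $x$ is block triangular with diagonal blocks $\Id$ and $W_z$. By the implicit function theorem, for small $t>0$ they have exactly one root $z^t$ near $z$, and $z^t\to z$. It lies in the cube because $z^t=r(z^t)$. Thus $z\mapsto z^t$ is a bijection from the solutions of $g$ onto $E$.

For each $i\in I$, multiply row $i$ of $\Id-Dr(z^t)$ by the positive number $t/(z_i^t(1-z_i^t))$. As $t\to0$, these rows tend to the corresponding rows of $-W$, and the other rows tend to rows of $\Id$. So for small $t$ the game is regular, and $z^t$ has index $\sgn\det(-W_z)$.

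If $z$ is pure, then $Dr(z^t)\to0$, so $z^t$ is stable. Otherwise, the principal submatrix of $Dr(z^t)$ on $I$ is at least $(c/t)W_z$ for some constant $c>0$. The invertible nonnegative matrix $W_z$ has positive spectral radius, so $z^t$ is unstable for small $t$.

It remains to compare envelopes. Let $e$ be a pure solution and $z$ any solution. If $e\not\le z$, then $e^t\not\le z^t$ for small $t$. Suppose $e\le z$. Fix a closed ball $B$ centered at $e$ on which no $g_i$ vanishes. For small $t$, the map $r$ is a contraction of $B$ into itself, with fixed point $e^t$, and $e^t\wedge z^t\in B$. The iterates of this point stay below $z^t$ and converge to $e^t$. So $e^t\le z^t$. Symmetrically, $z^t\le e^t$ if and only if $z\le e$. Hence the game has the given pattern.
\end{proof}

A finite lattice is \emph{graded} if all its maximal chains have the same length. Let $M_k$ be the lattice obtained by adding a least and a largest element to an anti-chain of size $k$. To \emph{stack} lattices is to identify the largest element of each one with the least element of the next.

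\begin{cor}\label{cor:graded}
The graded equilibrium lattices of regular smooth games are exactly the one-element lattice and the finite stacks of lattices $M_k$, each with $k$ odd. The distributive ones are exactly the chains with an odd number of elements.
\end{cor}
\begin{proof}
Let $L[m]$ be graded and satisfy \eqref{eq:m}. Then $m$ is odd on every cover of $L$. If $a<b$ is not a cover of $L$, then $a$ and $b$ are joined in $L[m]$ by a chain of length at least $4$. So gradedness forces $m(a,b)=0$, and hence $\mu(a,b)=0$. By Lemma \ref{lm:chain}, $L$ is a chain, so $L[m]$ is as stated. Conversely, these lattices satisfy \eqref{eq:m}. Finally, a finite distributive lattice is graded and has no sublattice $M_3$.
\end{proof}

\begin{rk}
Irreducibility cannot be dropped. Two unrelated games with three ordered equilibria each, played side by side, have the distributive lattice $\{0,1,2\}^2$ as their set of equilibria. We do not classify games with reducible Jacobian.
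\end{rk}

\section{Nash equilibria of finite games}\label{sec:finite}
In Section \ref{sec:finite}, the strategy lattices are finite and we consider all equilibria, pure or mixed. Let $\sigma$ be an equilibrium. For each player $i$, choose affine coordinates on the simplex spanned by the support of $\sigma_i$. Let $H_\sigma$ be the matrix with entries $\partial^2f_{i(u)}/\partial u\,\partial v$ at $\sigma$. Here $u$ and $v$ run over all these coordinates, $i(u)$ is the player who owns $u$, and payoffs are extended by expectation.

\begin{df}\label{df:regular}
A finite game is \emph{regular} if at every equilibrium $\sigma$, each pure best response has positive probability and $H_\sigma$ is invertible. The \emph{index} of $\sigma$ is $\sgn\det(-H_\sigma)$.
\end{df}

These are the usual notions, and they do not depend on the coordinates. Almost every finite game is regular \cite{Har73}. In a regular game, pure equilibria are strict and have index $1$.

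\begin{ft}[\cite{GPS93,Rit94}]\label{ft:sum}
A regular finite game has finitely many equilibria, and their indices add up to $1$.
\end{ft}

Let $Z$ be the set of all equilibria. For distinct $\sigma,\sigma'\in Z$, declare $\sigma<\sigma'$ if every profile in the support of $\sigma$ is at most every profile in the support of $\sigma'$. In a finite quasisupermodular game, $E$ is a nonempty lattice \cite[Theorem 6.8]{Yu24}. If the game is regular, its \emph{pattern} is that of $(Z,E,\ind)$. Thus the envelope of a mixed equilibrium is the tightest pair of pure equilibria enclosing its support.

\begin{thm}\label{thm:finite}
In a regular finite quasisupermodular game, all envelopes exist and the pattern is balanced. Conversely, every balanced pattern is the pattern of
\begin{enumerate}
\item\label{it:binary} a regular supermodular game in which each player has two strategies and interactions are pairwise; and of
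\item\label{it:two} a regular supermodular game with two players, whose strategy sets are finite Boolean lattices.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Necessity.} Let $r^-(x)$ be the least joint best response to $x\in S$. By Fact \ref{ft:MS}, it is increasing. We recall the dominance argument of \cite{MR90,MS94}. Put $y=r^-_i(x)$, and let $y'\not\ge y$. Then $f_i(y,x_{-i})>f_i(y\wedge y',x_{-i})$. By the strict form of \eqref{eq:qsm}, the strategy $y\vee y'$ is strictly better than $y'$ against every $t\ge x_{-i}$. So against a mixed profile supported above $x$, all pure best responses lie above $r^-(x)$. The dual statement holds as well.

Let $u$ be the infimum of the support of an equilibrium $\sigma$. Then $r^-(u)\le u$. Let $c$ be the supremum in $S$ of $\{e\in E:e\le u\}$. Every $e\in E$ is strict, hence fixed by $r^-$, so $c\le r^-(c)$. By Tarski's theorem, $r^-$ has a fixed point in $[c,u]$. It is the largest pure equilibrium below $\sigma$. Dually, there is a least one above $\sigma$.

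Let $a<b$ in $E$. Against a mixed profile supported in $[a,b]\subset S$, all best responses lie in $[a,b]$. So the equilibria of the game restricted to $[a,b]$ are the $\sigma\in Z$ with $a\le\sigma\le b$. The restricted game is regular, with the same matrices $H_\sigma$. By Fact \ref{ft:sum} and Lemma \ref{lm:balanced}, the pattern is balanced.

\emph{Part \ref{it:binary}.} Take $g(x)=Wx-\theta$ on $\R^n$ from Proposition \ref{pp:affine}. Give player $i$ the strategy set $\{0,1\}$ and the payoff $x_ig_i(x)$. Identify a mixed strategy with the probability of $1$. Then the equilibria are the solutions $z$ of $g$, and $H_z=W_z$. So this supermodular game is regular and has the given pattern.

\emph{Part \ref{it:two}.} We first perturb $\theta$. After a small change of $\theta$, every solution is close to an old solution $z$. It agrees with $z$ outside $I(z)$, and its other coordinates solve a linear system with matrix $W_z$. Conversely, that system gives a nondegenerate solution. So the pattern is unchanged. Since each $W_z$ is invertible, by avoiding finitely many hyperplanes we may assume that the fractional coordinates of each solution are pairwise distinct.

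Fix distinct numbers $c_1,\dots,c_n\in(0,1)$ and a small $t>0$. The two players choose subsets $P$ and $Q$ of $\{1,\dots,n\}$, with indicator vectors $\one_P$ and $\one_Q$. Their payoffs are
\[
f_1(P,Q)=\sum_{i\in P}g_i(\one_Q)+t|P|^2,\qquad
f_2(P,Q)=\sum_{i\in Q}\big((\one_P)_i-c_i\big)+t|Q|^2.
\]
The game is supermodular. Each expected payoff depends on the opponent only through the marginals $x_i=\Pr(i\in P)$ or $y_i=\Pr(i\in Q)$. For incomparable sets $P$ and $P'$, one has $|P\cup P'|^2+|P\cap P'|^2>|P|^2+|P'|^2$. So the best responses of a player always form a chain. A distribution supported on a chain of sets is determined by its marginals.

As $t\to0$, every limit $(x,y)$ of equilibrium marginals is a solution of the map $(x,y)\mapsto(g(y),x-c)$. At such a limit, $g_i(y)>0$ gives $x_i=y_i=1$, and $g_i(y)<0$ gives $x_i=y_i=0$. So $y$ is a solution $z$ of $g$. Moreover, $x_i=z_i$ for $i\notin I(z)$ and $x_i=c_i$ for $i\in I(z)$. We show that for small $t$, exactly one equilibrium has marginals near this pair.

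Put $P_0=\{i:z_i=1\}$. List $I(z)$ as $i_1,\dots,i_m$ with $c_{i_1}>\dots>c_{i_m}$, and put $P_k=P_0\cup\{i_1,\dots,i_k\}$. Near the pair, all best responses of either player lie between $P_0$ and $P_m$, and $1>x_{i_1}>\dots>x_{i_m}>0$. So in equilibrium the support of player $1$ is $\{P_0,\dots,P_m\}$. Indifference along this chain means
\begin{equation}\label{eq:indiff}
g_{i_k}(y)=-t\,(2|P_0|+2k-1)\qquad(1\le k\le m).
\end{equation}
The same holds for player $2$, with $x_i-c_i$ in place of $g_i(y)$ and with $I(z)$ listed by decreasing $z_i$. These linear equations have a unique root, which is within $O(t)$ of the pair.

Conversely, at this root the numbers \eqref{eq:indiff} decrease strictly with $k$. So $P_k$ is strictly better than every other set of its size between $P_0$ and $P_m$. Hence the best responses of player $1$ are exactly $P_0,\dots,P_m$, and likewise for player $2$. This gives an equilibrium $\sigma$ in which every pure best response is used.

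The marginals indexed by $I(z)$ are affine coordinates on the two support simplices. In these coordinates, with player $2$ listed first, $H_\sigma$ is the block matrix in \eqref{eq:block}. So the game is regular, and $\sigma$ has the index of $z$. Both supports have least element $P_0$ and largest element $P_m$. So pure equilibria correspond to pure solutions, and envelopes are preserved.
\end{proof}

\begin{rk}
By Theorem \ref{thm:finite}, regular finite quasisupermodular games and regular finite supermodular games have the same patterns, although only the second kind of complementarity survives taking expectations.
\end{rk}

\begin{cor}\label{cor:count}
Let $L$ be a finite lattice. The following two numbers are equal to $\sum_{a\le b}|\mu(a,b)|$:
\begin{enumerate}
\item the least number of pure equilibria of a regular smooth quasisupermodular game whose stable equilibria form $L$;
\item the least number of equilibria, pure or mixed, of a regular finite quasisupermodular game whose pure equilibria form $L$.
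\end{enumerate}
\end{cor}
\begin{proof}
A balanced pattern has $p+q\ge|\mu|$, with equality for $p=\max(\mu,0)$ and $q=\max(-\mu,0)$. Apply Theorems \ref{thm:smooth} and \ref{thm:finite}.
\end{proof}

\begin{eg}
Let $k=|L|$. By Lemma \ref{lm:chain}, the general bound of $2k-1$ equilibria from \cite{GPS93} can be attained exactly when $L$ is a chain. If $L$ has two incomparable elements, then there are at least nine equilibria. For $L=\{0,1\}^n$, the least number is $3^n$. For the lattice of subspaces of $\mathbb F_2^n$, one has $k=2^{n^2/4+O(n)}$ and $|\mu(\min L,\max L)|=2^{n(n-1)/2}$ (see \cite[Sec.~3.10]{Sta12}). So the order among $k$ pure equilibria of a regular finite quasisupermodular game can force $k^{2-o(1)}$ mixed equilibria.
\end{eg}

\begin{eg}
Take the graph consisting of a triangle and an isolated vertex. Let $L$ consist of its vertices and edges, ordered by incidence, together with a least element $0$ and a largest element $1$. Then $\mu(0,1)=-(1-4+3)=0$. The order complex of $L\setminus\{0,1\}$ is a circle together with a point, so it has nonzero reduced homology in two degrees. Nevertheless, Theorems \ref{thm:smooth} and \ref{thm:finite} give games with no equilibrium of envelope $(0,1)$. In these two classes of games, the topology of an interval forces equilibria only through its reduced Euler characteristic, which is $\mu$.
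\end{eg}

\begin{thebibliography}{GPS93}
\bibitem[Ama76]{Ama76} H.~Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. \emph{SIAM Review}, 18:620--709, 1976.
\bibitem[BP94]{BP94} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem[Cal07]{Cal07} F.~L. Calciano. Games with complementarities. CORE Discussion Paper, 2007.
\bibitem[CKK]{CKK} Y.-K. Che, J.~Kim, and F.~Kojima. Monotone comparative statics without lattices. arXiv:1911.06442.
\bibitem[DH91]{DH91} E.~N. Dancer and P.~Hess. Stability of fixed points for order-preserving discrete-time dynamical systems. \emph{Journal f\"ur die reine und angewandte Mathematik}, 419:125--139, 1991.
\bibitem[Ech03]{Ech03} F.~Echenique. Mixed equilibria in games of strategic complementarities. \emph{Economic Theory}, 22:33--44, 2003.
\bibitem[EE04]{EE04} F.~Echenique and A.~Edlin. Mixed equilibria are unstable in games of strategic complements. \emph{Journal of Economic Theory}, 118:61--79, 2004.
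\bibitem[GD03]{GD03} A.~Granas and J.~Dugundji. \emph{Fixed Point Theory}. Springer, 2003.
\bibitem[GLP]{GLP} S.~Govindan, R.~Laraki, and L.~Pahl. O'Neill's theorem for games. arXiv:2312.03392.
\bibitem[GPS93]{GPS93} F.~G\"ul, D.~Pearce, and E.~Stacchetti. A bound on the proportion of pure strategy equilibria in generic games. \emph{Mathematics of Operations Research}, 18:548--552, 1993.
\bibitem[Har73]{Har73} J.~C. Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{International Journal of Game Theory}, 2:235--250, 1973.
\bibitem[Hir76]{Hir76} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem[MP95]{MP95} R.~D. McKelvey and T.~R. Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior}, 10:6--38, 1995.
\bibitem[MR90]{MR90} P.~Milgrom and J.~Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58:1255--1277, 1990.
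\bibitem[MS94]{MS94} P.~Milgrom and C.~Shannon. Monotone comparative statics. \emph{Econometrica}, 62:157--180, 1994.
\bibitem[Nea26]{Nea26} P.~R. Neary. Equilibrium envelopes in supermodular games. arXiv:2611.24614, 2026.
\bibitem[O'N53]{ONe53} B.~O'Neill. Essential sets and fixed points. \emph{American Journal of Mathematics}, 75:497--509, 1953.
\bibitem[Rit94]{Rit94} K.~Ritzberger. The theory of normal form games from the differentiable viewpoint. \emph{International Journal of Game Theory}, 23:207--236, 1994.
\bibitem[Rot64]{Rot64} G.-C. Rota. On the foundations of combinatorial theory I. Theory of M\"obius functions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 2:340--368, 1964.
\bibitem[Sma76]{Sma76} S.~Smale. On the differential equations of species in competition. \emph{Journal of Mathematical Biology}, 3:5--7, 1976.
\bibitem[Sta12]{Sta12} R.~P. Stanley. \emph{Enumerative Combinatorics, Volume 1}. Cambridge University Press, second edition, 2012.
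\bibitem[Tar55]{Tar55} A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5:285--309, 1955.
\bibitem[Top79]{Top79} D.~M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization}, 17:773--787, 1979.
\bibitem[Viv90]{Viv90} X.~Vives. Nash equilibrium with strategic complementarities. \emph{Journal of Mathematical Economics}, 19:305--321, 1990.
\bibitem[Yu24]{Yu24} L.~Yu. Nash equilibria of quasisupermodular games. arXiv:2406.13783, 2024.
\bibitem[Zho94]{Zho94} L.~Zhou. The set of Nash equilibria of a supermodular game is a complete lattice. \emph{Games and Economic Behavior}, 7:295--300, 1994.
\end{thebibliography}
\end{document}
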